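\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{{\rm E}}
\newcommand{\Eb}{\bar{\rm E}}
\newcommand{\En}{\mathbb{E}_n}
\renewcommand{\P}{{\rm P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bPhi}{\bar\Phi}

\title{An Elementary Proof of Valid Inference in Linear Models\\ with Many Endogenous Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belloni, Hansen and Newey obtained a uniform linear representation and simultaneous confidence bands for sparse linear models with many endogenous variables. We give a short, self-contained proof of both results. It uses no moderate deviation theorem, high-dimensional central limit theorem or coupling.

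The main step is a Gaussian tail bound for self-normalized sums whose terms are centered only on average. We prove it by replacing one term at a time, and it lets one argument cover all the nuisance estimators. We keep heterogeneous observations, polynomial moments and pivotal tuning, and we drop several side conditions. We also state the hypotheses that the original proof uses implicitly, and show that one of them cannot be omitted.
\end{abstract}

\section{Introduction}

This paper is about inference on the coefficients of the model
\begin{equation}\label{model}
y_i=x_i'\beta_0+\xi_i,\qquad \E[z_i\xi_i]=0,\qquad i=1,\dots,n,
\end{equation}
where any of the $p$ regressors $x_i$ may be correlated with $\xi_i$, and $z_i$ holds $K\ge p$ instruments. Both $p$ and $K$ may exceed $n$, as in a demand equation that contains the prices of many goods. For sparse $\beta_0$, Belloni, Hansen and Newey \cite{BHN} estimate $\beta_0$ by a conic program. They then estimate an orthogonal instrument for each coefficient of interest by a second program, and solve the resulting scalar moment equation. Their main theorem (Theorem 4 of \cite{BHN}) says that these estimators are asymptotically linear, uniformly over the coefficients. Their Theorem 5 deduces that a multiplier bootstrap gives valid simultaneous bands. We reprove both.

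The delicate point is to show that the true parameters satisfy the constraints of the programs, whose thresholds are Gaussian quantiles. In \cite{BHN} this rests on the moderate deviation theorem of \cite{JSW}, which requires every summand to have mean zero. With heterogeneous data, the scores of the second program have mean zero only on average. They are therefore recentered, and a further argument compares the two self-normalizers, at the cost of an inflated threshold and an extra condition. The confidence bands then require two coupling theorems from \cite{CCK16}, two forms of Strassen's theorem, and rates in the prediction norm.

Our starting point is that a union bound needs the Gaussian tail only up to a constant factor. By the Cauchy--Schwarz inequality, one more observation, however large, raises the square of a self-normalized sum by at most one. A logistic function of that square therefore grows by at most a constant factor. This allows Lindeberg's replacement method to run with multiplicative errors, without truncation or change of measure. The replacement matches means as well as variances, so the summands need not be centered. Both programs then become instances of one calculation, and its $\ell_1$ rates are the only rates we need. For the bands, we replace each observation by its own bootstrap version, which avoids couplings. Beyond calculus and basic Gaussian identities, the only result we quote is the textbook maximal inequality (\ref{nem}).

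Several ingredients come from earlier work. The cone argument and the sensitivities are those of \cite{GT} and \cite{BCKRT}, and the expansion of the estimator is a regrouping of the one in \cite{BHN}. The Cauchy--Schwarz observation is used to handle large summands in \cite{JSW}, and recently in \cite{WGZ} together with replacement and exponential tilting. Replacement that tracks a random denominator is discussed in \cite{CTUK} and carried out in \cite{SZ}. These four papers treat centered summands and obtain much finer approximations than we need. Relative errors for ordinary sums are obtained by replacement in \cite{KMB}, following Bentkus, and recovering a Gaussian tail up to a constant through a test function goes back to Eaton and to \cite{Pinelis}. We have not seen Lemma \ref{lem:tail} in its uncentered form, or its proof, elsewhere. Our bootstrap argument assembles known devices: the smooth maximum and its stability \cite{Chatterjee,CCK13}, replacement in random order \cite{DZ}, and the density bound of \cite{CCK15}. We prove what we use of them.

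Other approaches to inference with many endogenous variables, such as \cite{GR} and \cite{GLT}, concern different estimators. The framework of \cite{BCCHK} passes from a linear representation to simultaneous bands, but it takes the high-dimensional central limit theorem as an input. It also assumes fourth moments of the scores, which the present conditions do not supply. Sharp forms of that limit theorem are now known \cite{CCKK}; we do not need them.

Section \ref{sec:model} describes the estimators and Section \ref{sec:results} states the results. Section \ref{sec:example} shows why one hypothesis left implicit in \cite{BHN} has to be stated. All proofs are in the appendices.

\section{Model and Method}\label{sec:model}

We write $\En[U]=n^{-1}\sum_iU_i$, $\Eb[U]=n^{-1}\sum_i\E[U_i]$ and $\|U\|_n=\En[U^2]^{1/2}$. For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute entry. The standard normal density and upper tail are $\phi$ and $\bPhi$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

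Given scores $U_k(\theta)$ that are affine in $\theta$, and tuning parameters $\tau,H>0$, consider the program
\begin{equation}\label{program}
\min_{\theta,t}\ \|\theta\|_1+\frac{\|t\|_\infty}{2H}
\quad\text{subject to}\quad
|\En[U_k(\theta)]|\le\tau t_k,\quad \|U_k(\theta)\|_n\le t_k\quad\text{for all }k.
\end{equation}
Both nuisance estimators of \cite{BHN} have this form. The first, $\hat\beta$, has tuning $(\tau_1,H_1)$, and its scores are the entries of $(y-x'\beta)z$. For the second, let $S\subseteq\{1,\dots,p\}$ index the coefficients of interest, and put $\tilde z_j=(z',x_{-j}')'$ and $\theta=(\mu',\vartheta')'$. For $j\in S$, the estimator $\hat\theta^j=(\hat\mu^j,\hat\vartheta^j)$ has tuning $(\tau_2,H_2)$, and its scores are the entries of
$$(x_j-\tilde z_j'\theta)\tilde z_j\qquad\text{and}\qquad x_{-j}z'\mu .$$
Its target $\theta_0^j=(\mu_0^j,\vartheta_0^j)$ solves the corresponding population equations. With $w_j=z'\mu_0^j$ and $v_j=x_j-\tilde z_j'\theta_0^j$, these are
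\begin{equation}\label{orth}
\Eb[v_jz]=0,\qquad \Eb[v_jx_{-j}]=0,\qquad \Eb[w_jx_{-j}]=0 .
\end{equation}

The final estimator of $\beta_{0j}$ is
$$\check\beta_j=\hat\Omega_j^{-1}\En[(y-x_{-j}'\hat\beta_{-j})z'\hat\mu^j],\qquad \hat\Omega_j=\En[x_jz'\hat\mu^j].$$
To standardize it, let $\Omega_j=\Eb[x_jw_j]$ and
\begin{align*}
\psi_j&=\xi w_j, & \omega_j&=\Eb[\psi_j^2]^{1/2}, & \sigma_j&=\omega_j/|\Omega_j|,\\
\hat\psi_j&=(y-x'\hat\beta)z'\hat\mu^j, & \hat\omega_j&=\|\hat\psi_j\|_n, & \hat\sigma_j&=\hat\omega_j/|\hat\Omega_j|.
\end{align*}
Let $g_1,\dots,g_n$ be standard normal, independent of each other and of the data. The critical value $c^*_{\alpha,S}$ is the conditional $(1-\alpha)$-quantile, given the data, of
\begin{equation}\label{Tstar}
T^*=\max_{j\in S}\sqrt n\,|\En[g\hat\psi_j]|/\hat\omega_j .
\end{equation}

\section{Theoretical Results}\label{sec:results}

Let $L=\log(pKn)$ and $r=(L/n)^{1/2}$, and fix a sequence $\delta_n\to0$. Put
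$$W_i=(\xi_i,x_i,z_i,(w_{ij},v_{ij})_{j\in S}),\qquad K_n=\E\big[\max\nolimits_i\|W_i\|_\infty^q\big]\quad\text{for some }q\ge4.$$
The $\ell_1$-sensitivity of a matrix $\Psi$ is
$$\kappa(\Psi)=\min\big\{\|\Psi\Delta\|_\infty:\ \|\Delta\|_1=1,\ \|\Delta_{J^c}\|_1\le3\|\Delta_J\|_1\text{ for some }|J|\le s\big\}.$$
Let $\mathcal U$ be the collection of scores at the true parameters, that is, the entries of $\xi z$ and of $v_j\tilde z_j$ and $w_jx_{-j}$ for $j\in S$.

\medskip\noindent
{\bf Condition M.} {\it
(i) The observations are independent and satisfy (\ref{model}) and (\ref{orth}). The vectors $\beta_0$ and $\theta_0^j$, $j\in S$, each have at most $s\ge1$ nonzero entries.
(ii) Every coordinate of $W$ satisfies $\Eb[W_a^4]\le C$. Moreover $K_n^{2/q}L^{1/2}\le\delta_n\sqrt n$ and $sL\le\delta_n\sqrt n$.
(iii) Uniformly over $U\in\mathcal U$, $\Eb[U^2]>0$ and $L^{3/2}\Eb[|U|^3]/\Eb[U^2]^{3/2}=o(\sqrt n)$.
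(iv) $|\Omega_j|\ge c$ and $\sigma_j\ge c$ for $j\in S$. With probability $1-o(1)$, the matrices $\En[zx']$ and $\En[\tilde z_j\tilde z_j']$, $j\in S$, all have sensitivity at least $c/s$.}

\medskip\noindent
{\bf Condition T.} {\it
The thresholds $\tau_1,\tau_2\le Cr$ are nonrandom, and
$$K\bPhi(\sqrt n\tau_1)+|S|(K+p)\bPhi(\sqrt n\tau_2)\to0.$$
The possibly random numbers $H_1,H_2$ are $O_\P(1)$. Each is a Lipschitz constant, in the $\ell_1$ norm, of the maps $\theta\mapsto\|U_k(\theta)\|_n$ of the programs in which it is used.}

\medskip
For instance, one may take $\sqrt n\tau_1=\bPhi^{-1}(\gamma_n/(2K))$ and $\sqrt n\tau_2=c_0\bPhi^{-1}(\gamma_n/(2|S|(K+p)))$, with any $\gamma_n\to0$ in $(1/n,1)$ and any fixed $c_0\ge1$. The inflation factors of \cite{BHN} are thus allowed but not required. The largest of the norms $\|x_k^2\|_n$ and $\|z_k^2\|_n$ is a valid choice of both $H_1$ and $H_2$, by (\ref{products}) and (\ref{Dbound}) below.

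These conditions follow from Condition IV and the tuning of \cite{BHN}, read as the proofs in that paper read them. Those proofs use four things that the printed statements omit.
\begin{enumerate}
\item The equation $\Eb[v_jz]=0$ is asserted in the proof of their Theorem 3. It does not follow from their least squares definition of $\theta_0^j$, and the linear representation can fail without it; see Section \ref{sec:example}.
\item The same proof applies the sensitivity to the support of all of $\theta_0^j$, so $\vartheta_0^j$ counts toward $s$.
\item Remainders are divided by $\sigma_j$, which the proof of their Theorem 5 takes to be bounded below.
\item Their $H_n$ is used as the Lipschitz constant in Condition T. Its printed formula lacks the square root found in \cite{BCKRT} and, in the second program, the products $x_kx_l$. Also, the first quantile is printed with $p$ but used with $K$, and its level is treated as $o(1)$ in the proof of their Theorem 4.
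\end{enumerate}
We assume nothing further. Condition M(iii) follows from their Conditions IV1 and IV2, since $\Eb[U^2]\ge{\rm Var}(\sqrt n\En[U])$. Their second sensitivity is defined over a restricted set of directions, and Remark \ref{rem:cone} shows that this makes no difference. We do not need their conditions on $\ell_2$-sensitivities, on $\|\beta_0\|_\infty$ and $\|\mu_0^j\|_\infty$, on moments of general linear combinations of $W$, or on the recentering quantity $\bar M_n$.

All limits are taken along an arbitrary sequence of data generating processes that satisfy the conditions. The results are therefore uniform over any classes $\mathcal M_n$ on which the conditions hold uniformly.

\subsection{Rates of Convergence of the Nuisance Estimators}

The following inequality shows that the true parameters are feasible in every program.

\begin{lemma}[Self-normalized Tail Bound]\label{lem:tail}
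Let $U_1,\dots,U_n$ be independent, with $\sum_i\E[U_i]=0$ and $\sum_i\E[U_i^2]=1$. If $t\ge1$ and $t^3\sum_i\E[|U_i|^3]\le1$, then, for a universal constant $C$,
$$\P\Big(\Big|\sum\nolimits_iU_i\Big|\ge t\Big(\sum\nolimits_iU_i^2\Big)^{1/2}\Big)\le C\,\bPhi(t).$$
\end{lemma}

The individual means in Lemma \ref{lem:tail} may be nonzero, so it applies equally to every member of $\mathcal U$. A single deterministic argument then gives all the rates.

\begin{lemma}[Nuisance Rates]\label{lem:rates}
Under Conditions M and T,
$$\|\hat\beta-\beta_0\|_1+\max_{j\in S}\|\hat\theta^j-\theta_0^j\|_1=O_\P(sr),\qquad
\max_{j\in S}\|\En[x_{-j}z'\hat\mu^j]\|_\infty=O_\P(r).$$
\end{lemma}

\subsection{Linear Representation and Confidence Bands}

The error in the linear approximation is bounded by the product of the two rates in Lemma \ref{lem:rates}. This gives Theorem 4 of \cite{BHN}.

\begin{theorem}[Uniform Linear Representation]\label{thm:linear}
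Under Conditions M and T,
$$\max_{j\in S}\Big|\sqrt n\,\sigma_j^{-1}(\check\beta_j-\beta_{0j})-\frac{\sigma_j^{-1}\Omega_j^{-1}}{\sqrt n}\sum_{i=1}^n\xi_iz_i'\mu_0^j\Big|=O_\P\Big(\frac{sL}{\sqrt n}\Big)=O_\P(\delta_n).$$
\end{theorem}

For the confidence bands, let $A_n\ge\max_{j\in S}\Eb[|\psi_j|^3]/\omega_j^3$.

\begin{theorem}[Simultaneous Confidence Bands]\label{thm:bands}
Suppose that Conditions M and T hold uniformly over $\mathcal M_n$, and so do
\begin{equation}\label{growth}
\delta_n\log^{1/2}|S|=o(1),\qquad A_n^2\log^7|S|=o(n),\qquad K_n^{4/q}\log^5|S|=o(n).
\end{equation}
Then, for every $\alpha\in(0,1)$,
$$\lim_{n\to\infty}\ \sup_{\mathcal M\in\mathcal M_n}\Big|\P_{\mathcal M}\Big(|\check\beta_j-\beta_{0j}|\le\frac{c^*_{\alpha,S}\hat\sigma_j}{\sqrt n}\ \text{ for all }j\in S\Big)-(1-\alpha)\Big|=0 .$$
\end{theorem}

This contains Theorem 5 of \cite{BHN}. That result has the same last two growth conditions, but it requires $\delta_n\log^{3/2}(n|S|)(1+\max_j\|\mu_0^j\|_2)=o(1)$ and a further bound on a moment of $\max_j|\psi_j|$ of order above three. When $|S|=1$, we read (\ref{growth}) as void.

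\section{An Example}\label{sec:example}

This section is not used in the proofs. It shows that the first equation in (\ref{orth}) cannot be left out. Let $p=K=2$, $S=\{1\}$ and $\beta_0=0$. Take i.i.d.\ data in which $z_1,z_2,\xi$ are independent standard normal and $x_k=z_k+\xi$.

The target in \cite{BHN} minimizes $\E[(x_1-z'\mu-x_2\vartheta)^2]$ subject to $\E[x_2z'\mu]=0$. Here this gives $\mu_0=(1,0)'$ and $\vartheta_0=1/2$, so $v_1=(\xi-z_2)/2$ and $\E[v_1z_2]=-1/2$. The printed Condition IV and the rest of Condition M hold, with $s=2$ and $\delta_n=Cn^{-1/2}\log^2n$.

The four scores of the second program have means
$$m(\theta)=(1-\mu_1,\ -\mu_2-\vartheta,\ 1-\mu_2-2\vartheta,\ \mu_2).$$
Since $m_3-2m_2-m_4=1$, we have $\|m\|_\infty\ge1/4$. Equality holds exactly when $\mu_2=-1/4$, $\vartheta=1/2$ and $|\mu_1-1|\le1/4$. Under Condition T, minimize (\ref{program}) over $t$ and multiply by $2H_2\tau_2$. The result is convex in $\theta$ and converges in probability, uniformly on compact sets, to the coercive function $\|m(\theta)\|_\infty$. Hence $\hat\mu_2=-1/4+o_\P(1)$ and $|\hat\mu_1-1|\le1/4+o_\P(1)$.

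In the first program, (\ref{cone}) below with $J=\emptyset$ gives $\hat\beta=0$ with probability $1-o(1)$. Therefore
$$\sqrt n\,\check\beta_1=\sqrt n\,\En[\xi z_1]-\frac{\sqrt n\,\En[\xi z_2]}{4\hat\mu_1}+o_\P(1).$$
As $\Omega_1=\sigma_1=1$, the second term is the remainder in the linear representation, and it does not vanish.

\appendix

\section{Proofs of Section \ref{sec:results}}

We use Mills' bound $\phi(t)\le(1+t)\bPhi(t)$ for $t\ge0$. We also use the following consequence of symmetrization and Hoeffding's lemma \cite[Lemma 14.24]{BvdG}: for independent integrable vectors $V_i\in\R^N$,
\begin{equation}\label{nem}
\E\big[\max\nolimits_a|(\En-\Eb)[V_a]|\big]\le\{8\log(2N)/n\}^{1/2}\,\E\big[\max\nolimits_a\|V_a\|_n\big].
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Step 1. (Test Function.) For $a\in\R$ and $b\ge0$, put
$$m(b)=b+(\tfrac12-b)_+^3,\qquad Q=\frac{a^2}{m(b)},\qquad f(a,b)=h(Q-t^2),\qquad h(y)=\frac1{1+e^{-y}}.$$
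The function $m$ keeps the denominator away from zero. It satisfies $m\ge1/8$, $1/4\le m'\le1$, $0\le m''\le3$, and $m(b)=b$ for $b\ge1/2$. By the Cauchy--Schwarz inequality,
$$(a+u)^2\le(Q+4)\{m(b)+u^2/4\}\le(Q+4)\,m(b+u^2).$$
Since $h$ is increasing and $h(y+4)\le e^4h(y)$, it follows that
\begin{equation}\label{jump}
f(a+u,b+u^2)\le e^4f(a,b)\qquad\text{for every }u\in\R.
\end{equation}
Next, $|h'|,|h''|,|h'''|\le h(1-h)$ and $1-h(y)\le e^{-y_+}$. For $1\le k+l\le3$ and $l\le2$, we also have $|\partial_a^k\partial_b^lQ|\le C(1+Q)^{k/2+l}$. For these $k,l$, the chain rule gives
\begin{equation}\label{deriv}
|\partial_a^k\partial_b^lf|\le C(1+Q)^{k/2+l}e^{-(Q-t^2)_+}f\le Ct^{k+2l}f .
\end{equation}
In particular, for $\eta\ge0$,
\begin{equation}\label{loglip}
|\log f(a+u,b+\eta)-\log f(a,b)|\le C(t|u|+t^2\eta).
\end{equation}

Step 2. (One Replacement.) Fix $(a,b)$, and evaluate $f$ and its derivatives there when no argument is shown. Let
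$$\Pi(u,\eta)=f+u\,\partial_af+\tfrac12u^2\partial_a^2f+\eta\,\partial_bf,\qquad \rho=t(|u|+\sqrt\eta).$$
We claim that
\begin{equation}\label{taylor}
f(a+u,b+\eta)\ge\Pi(u,\eta)-C\rho^3f,\qquad f(a+u,b+u^2)\le\Pi(u,u^2)+Ct^3|u|^3f .
\end{equation}
If $\rho\le1$, then by Taylor's theorem, (\ref{deriv}) and (\ref{loglip}),
$$|f(a+u,b+\eta)-\Pi(u,\eta)|\le C(t^3|u|^3+t^3|u|\eta+t^4\eta^2)f\le C\rho^3f.$$
If $\rho>1$, then $|\Pi(u,\eta)|\le C\rho^3f$ by (\ref{deriv}). In that case the first inequality in (\ref{taylor}) holds because $f\ge0$, and the second, where $\rho=2t|u|$, holds by (\ref{jump}).

Let $G_i$ be normal with the mean and variance of $U_i$, with all variables independent. Put $b_i=\E[U_i^2]$ and $\epsilon_i=t^3\E[|U_i|^3]$. Then
$$\E[\Pi(U_i,U_i^2)]=\E[\Pi(G_i,b_i)],\qquad t^3b_i^{3/2}\le\epsilon_i\le1,\qquad \E[|G_i|^3]\le Cb_i^{3/2}.$$
Also $f\le C\,\E[f(a+G_i,b+b_i)]$, by (\ref{loglip}) and Jensen's inequality. Hence (\ref{taylor}) yields
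\begin{align*}
\E[f(a+U_i,b+U_i^2)]&\le\E[f(a+G_i,b+b_i)]+C\epsilon_if\\
&\le(1+C\epsilon_i)\,\E[f(a+G_i,b+b_i)].
\end{align*}

Step 3. (Conclusion.) Let $V^2=\sum_iU_i^2$. Apply the last inequality for $i=1,\dots,n$ in turn, conditioning each time on the other summands. We have $\sum_i\epsilon_i\le1$ and $\sum_ib_i=1$, and $\sum_iG_i$ is centered normal with variance at most one. So, for a standard normal $g$,
$$\E\Big[f\Big(\sum\nolimits_iU_i,V^2\Big)\Big]\le C\,\E\Big[f\Big(\sum\nolimits_iG_i,1\Big)\Big]\le C\,\E\big[\min(1,e^{g^2-t^2})\big].$$
The last expectation equals
$$2\bPhi(t)+2\phi(t)\int_0^te^{(y^2-t^2)/2}dy\le2\bPhi(t)+4\phi(t)/t\le10\,\bPhi(t).$$
On the event in the lemma, either $f(\sum_iU_i,V^2)\ge1/2$ or $V^2<1/2$. The first case has probability at most $C\bPhi(t)$ by Markov's inequality. For the second, the bound $e^{-y}\le1-y+y^{3/2}$, $y\ge0$, gives
$$\P(V^2<1/2)\le e^{t^2}\prod\nolimits_i\E[e^{-2t^2U_i^2}]\le e^{t^2-2t^2+3}\le C\bPhi(t).\eqno\qedhere$$
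\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rates}]
Step 1. (Moments.) Let $D=\max_a\|W_a^2\|_n$ and $M=\max_i\|W_i\|_\infty$. For any coordinates of $W$,
\begin{equation}\label{products}
\|W_aW_b\|_n\le D,\qquad \|W_aW_bW_{a'}W_{b'}\|_n\le M^2D .
\end{equation}
Also $\E[M^2D]\le K_n^{2/q}\E[D^2]^{1/2}<\infty$. Applying (\ref{nem}) to the variables $W_a^4$ gives $\E[D^2]\le C+C\delta_n\E[D^2]^{1/2}$. Therefore
\begin{equation}\label{Dbound}
\E[D^2]\le C,\qquad \E[M^2D]\le CK_n^{2/q}.
\end{equation}

Step 2. (Feasibility.) For large $n$, Conditions M(i), M(iii) and T allow us to apply Lemma \ref{lem:tail} to each $U\in\mathcal U$ after rescaling. We take $t=\sqrt n\tau$, where $\tau$ is the threshold of the program containing $U$. By a union bound, with probability $1-o(1)$,
\begin{equation}\label{feasible}
|\En[U]|<\tau\|U\|_n\qquad\text{for all }U\in\mathcal U .
\end{equation}
Since $sr\to0$, with probability $1-o(1)$ every sensitivity $\kappa$ in Condition M(iv) also satisfies $\kappa\ge c/s\ge4H\tau$, for both tunings. We work on the intersection of these events.

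Step 3. (Rates.) Take any one of the programs, with target $\theta_0$ and solution $(\hat\theta,\hat t)$. Let $\Delta=\hat\theta-\theta_0$, let $J$ be the support of $\theta_0$, and put $R=\max_k\|U_k(\theta_0)\|_n\le D$. By (\ref{feasible}), $\theta_0$ is feasible with every $t_k=R$. Optimality and then the Lipschitz property give
\begin{equation}\label{cone}
\|\Delta_{J^c}\|_1-\|\Delta_J\|_1\le\|\hat\theta\|_1-\|\theta_0\|_1\le\frac{R-\|\hat t\|_\infty}{2H}\le\frac{\|\Delta\|_1}2 .
\end{equation}
Thus $\|\Delta_{J^c}\|_1\le3\|\Delta_J\|_1$ and $\|\hat t\|_\infty\le R+2H\|\Delta\|_1$. Let $\Psi$ be this program's matrix in Condition M(iv). Each entry of $\Psi\Delta$ has the form $\En[U_k(\theta_0)-U_k(\hat\theta)]$, so
$$\kappa\|\Delta\|_1\le\|\Psi\Delta\|_\infty\le\tau(R+\|\hat t\|_\infty)\le2\tau R+\tfrac12\kappa\|\Delta\|_1 .$$
Hence $\|\Delta\|_1\le4\tau R/\kappa\le CsrD$ and $\|\hat t\|_\infty\le3R$. The constraints now give $|\En[U_k(\hat\theta)]|\le CrD$ for every $k$. These bounds hold for all the programs at once, and $D=O_\P(1)$.
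\end{proof}

\begin{remark}\label{rem:cone}
In \cite{BHN}, the second sensitivity is restricted to differences of two vectors whose $\mu$-parts satisfy $\|\En[x_{-j}z'\mu]\|_\infty\le2\tau\max_{k\ne j}\|x_kz'\mu\|_n$, for a threshold $\tau$ that is admissible as $\tau_2$. On the event (\ref{feasible}) for this $\tau$, the vector $\theta_0^j$ satisfies the inequality strictly. By homogeneity and continuity, so do $N\theta_0^j$ and $N\theta_0^j+\Delta$, for any $\Delta$ and large $N$. The restriction then excludes no direction, so the two definitions agree with probability $1-o(1)$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
All bounds are uniform in $j\in S$. By (\ref{nem}), (\ref{products}) and (\ref{Dbound}), the quantities $\|\En[\xi z]\|_\infty$, $\En[\psi_j]$ and $\En[x_jw_j]-\Omega_j$ are $O_\P(r)$. Hence
$$|\hat\Omega_j-\Omega_j|\le D\|\hat\mu^j-\mu_0^j\|_1+O_\P(r)=O_\P(sr),$$
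and $\hat\Omega_j^{-1}=\Omega_j^{-1}+O_\P(sr)$. Substituting (\ref{model}) in the definition of $\check\beta_j$ gives
\begin{equation}\label{identity}
\begin{split}
\hat\Omega_j(\check\beta_j-\beta_{0j})&=\En[\psi_j]+\En[\xi z]'(\hat\mu^j-\mu_0^j)-(\hat\beta-\beta_0)_{-j}'\En[x_{-j}z'\hat\mu^j]\\
&=\En[\psi_j]+O_\P(sr^2),
\end{split}
\end{equation}
by H\"older's inequality and Lemma \ref{lem:rates}. So $\check\beta_j-\beta_{0j}=\Omega_j^{-1}\En[\psi_j]+O_\P(sr^2)$. Multiply by $\sqrt n/\sigma_j$ and use $\sqrt n\,sr^2=sL/\sqrt n\le\delta_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bands}]
We verify the hypotheses of Lemma \ref{lem:boot} below for $X_{ij}=\psi_{ij}/(\sqrt n\,\omega_j)$, $d=|S|$ and $\ell=\log(2d)$. Note that $\omega_j\ge c$ and $\ell\le L$. By (\ref{growth}), or by Condition M(ii) when $d=1$,
$$K_n^{2/q}/\sqrt n=o(\ell^{-5/2}),\qquad \delta_n=o(\ell^{-1/2}),\qquad sr\le\delta_nL^{-1/2}=o(\ell^{-1}).$$
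The first condition in (\ref{bootcond}) holds because $\max_i\|X_i\|_\infty\le CM^2/\sqrt n$. The second is the condition on $A_n$. For the third, (\ref{nem}), (\ref{products}) and (\ref{Dbound}) give
\begin{equation}\label{cov}
\Big\|\sum\nolimits_iX_iX_i'-\Gamma\Big\|_\infty=O_\P\big(K_n^{2/q}\sqrt{\ell/n}\big)=o_\P(\ell^{-2}).
\end{equation}
In the same way, $\|\sum_iX_i\|_\infty=O_\P(\ell^{1/2})$.

It remains to account for estimation. Uniformly in $j\in S$, the difference $\hat\psi_j-\psi_j$ is a linear combination of products of two coordinates of $W$, and its coefficients have $\ell_1$ norm $O_\P(sr)$. So $\|\hat\psi_j-\psi_j\|_n=o_\P(\ell^{-1})$ by (\ref{products}). With the diagonal of (\ref{cov}), this gives
$$\max_{j\in S}|\hat\omega_j/\omega_j-1|=o_\P(\ell^{-1}),\qquad \max_{j\in S}\|\hat\psi_j/\hat\omega_j-\psi_j/\omega_j\|_n=o_\P(\ell^{-1}).$$
The first bound and (\ref{identity}) show that
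$$T:=\max_{j\in S}\frac{\sqrt n|\check\beta_j-\beta_{0j}|}{\hat\sigma_j}=\max_{j\in S}\frac{\sqrt n|\hat\Omega_j(\check\beta_j-\beta_{0j})|}{\hat\omega_j}=\Big\|\sum\nolimits_iX_i\Big\|_\infty+o_\P(\ell^{-1/2}).$$
The expected largest absolute value of $d$ centered normal variables is at most $\sqrt{2\ell}$ times their largest standard deviation. Applied given the data, this and the second bound show that $T^*$ in (\ref{Tstar}) equals $\|\sum_ig_iX_i\|_\infty+o_\P(\ell^{-1/2})$. Lemma \ref{lem:boot} now gives $\P(T\le c^*_{\alpha,S})\to1-\alpha$ along every sequence of models.
\end{proof}

\section{Auxiliary Lemma}

\begin{lemma}\label{lem:boot}
Let $X_1,\dots,X_n\in\R^d$ be independent and centered, let $\Gamma=\sum_i\E[X_iX_i']$ have unit diagonal, and put $\ell=\log(2d)$. Suppose that
\begin{equation}\label{bootcond}
\begin{gathered}
\E[\max\nolimits_i\|X_i\|_\infty]=o(\ell^{-3/2}),\qquad (\log d)^{7/2}\max\nolimits_j\sum\nolimits_i\E[|X_{ij}|^3]=o(1),\\
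\Big\|\sum\nolimits_iX_iX_i'-\Gamma\Big\|_\infty=o_\P(\ell^{-2}),
\end{gathered}
\end{equation}
where the second condition is void if $d=1$. Let the $X_i$ and $T$ be functions of the data, and let $T^*$ be a function of the data and the multipliers $g_i$, with
$$T=\Big\|\sum\nolimits_iX_i\Big\|_\infty+o_\P(\ell^{-1/2}),\qquad T^*=\Big\|\sum\nolimits_ig_iX_i\Big\|_\infty+o_\P(\ell^{-1/2}).$$
If $c^*$ is the conditional $(1-\alpha)$-quantile of $T^*$, then $\P(T\le c^*)\to1-\alpha$.
\end{lemma}

\begin{proof}
Let $Y\sim N(0,\Gamma)$ be independent of everything else, and put $Z=\|Y\|_\infty$ and $Y^*=\sum_ig_iX_i$. We write $\P^*$ and $\E^*$ for conditioning on the data.

Step 1. (Density of $Z$.) List the distinct variables among the $\pm Y_j$ as $V_1,\dots,V_N$. Their correlations satisfy $\rho_{kl}<1$ for $k\ne l$, and ties have probability zero. The variable $V_k$ is the largest exactly when
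$$V_k\ge\zeta_k:=\max_{l\ne k}\frac{V_l-\rho_{kl}V_k}{1-\rho_{kl}},$$
and $\zeta_k$ is independent of $V_k$. So $Z$ has density $\phi(t)G(t)$, where $G(t)=\sum_k\P(\zeta_k\le t)\le2d$. As $G$ is nondecreasing, $G(t)\bPhi(t)\le\P(Z>t)\le1$. The density at $t\ge0$ is therefore at most $\min\{1+t,\,2d\phi(t)\}\le1+\sqrt{2\ell}\le3\sqrt\ell$.

Step 2. (Smoothing.) Fix $\epsilon\in(0,1)$, on which constants may now depend. Put $a=\epsilon\ell^{-1/2}$, $\nu=\ell/a$ and
$$F(y)=\frac1\nu\log\sum_j2\cosh(\nu y_j),\qquad \pi_j(y)=\frac{\cosh(\nu y_j)}{\sum_k\cosh(\nu y_k)}.$$
Then $0\le F(y)-\|y\|_\infty\le a$, and
\begin{equation}\label{stable}
\pi_j(y+u)\le e^{2\nu\|u\|_\infty}\pi_j(y)\qquad\text{for all }y,u.
\end{equation}
Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For a nonrandom sequence $t=t_n$, let $f=\chi((F-t)/a)$, so that
\begin{equation}\label{sandwich}
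1\{\|y\|_\infty\le t-a\}\le f(y)\le1\{\|y\|_\infty\le t+a\}.
\end{equation}
We have $\|\nabla F\|_1\le1$ and $\nabla^2F=\nu\{{\rm diag}(\pi)-\nabla F\nabla F'\}$. The directional derivative $\partial_u^kF(y)$ is $\nu^{k-1}$ times the $k$th cumulant of a variable that takes the values $\pm u_j$ with probabilities proportional to $e^{\pm\nu y_j}$. For $k\le3$, that cumulant is at most $C(\sum_j\pi_j|u_j|^3)^{k/3}$ in absolute value. By the chain rule,
\begin{equation}\label{fder}
\|\nabla f\|_1\le C\ell^{1/2},\qquad \sum_{j,k}|\partial_{jk}f|\le C\ell^2,\qquad |\partial_u^3f(y)|\le C\ell^{7/2}\sum_j\pi_j(y)|u_j|^3 .
\end{equation}

Step 3. (The Bootstrap Sum.) Given the data, $Y^*$ is centered normal with covariance $\hat\Gamma=\sum_iX_iX_i'$. Gaussian integration by parts, (\ref{bootcond}) and (\ref{fder}) give
\begin{equation}\label{gauss}
\E^*[f(Y^*)]-\E[f(Y)]=\frac12\int_0^1\sum_{j,k}(\hat\Gamma-\Gamma)_{jk}\,\E^*\big[\partial_{jk}f(\sqrt\gamma\,Y^*+\sqrt{1-\gamma}\,Y)\big]\,d\gamma=o_\P(1).
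\end{equation}
Since $0\le f\le1$, it follows that $\E[f(Y^*)]=\E[f(Y)]+o(1)$.

Step 4. (The Original Sum.) Let $B=\max_i\|X_i\|_\infty$. Choose $b=o(\ell^{-3/2})$ with $\E[B]=o(b)$, so that $\P(B\le b)\to1$ and $\nu b\le1$ for large $n$. Put $\tilde X_i=X_i1\{\|X_i\|_\infty\le b\}$. The events that $i$ is the only index with $\|X_i\|_\infty>b$ are disjoint. By centering and independence,
$$\sum\nolimits_i\|\E[\tilde X_i]\|_\infty\le\sum\nolimits_i\E\big[\|X_i\|_\infty1\{\|X_i\|_\infty>b\}\big]\le\frac{\E[B]}{\P(B\le b)}=o(\ell^{-3/2}).$$
Also $\max_j\sum_i\E[|\tilde X_{ij}|^3]=o(\ell^{-7/2})$. This follows from (\ref{bootcond}) if $d\ge2$, and for $d=1$ the sum is at most $b$.

For $\gamma\in[0,1]$, let $e_i$ equal $1$ with probability $\gamma$ and $g_i$ otherwise, the choices being independent of each other and of everything else. Put $R=\sum_ie_i\tilde X_i$ and $R_i=R-e_i\tilde X_i$. The law of each summand is affine in $\gamma$, so the product rule gives
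$$\frac d{d\gamma}\E[f(R)]=\sum\nolimits_i\E\big[f(R_i+\tilde X_i)-f(R_i+g_i\tilde X_i)\big].$$
Expand both terms about $R_i$, which is independent of $(g_i,\tilde X_i)$. The second-order terms cancel in expectation. By (\ref{stable}), (\ref{fder}) and $\E[|g_i|^3e^{2|g_i|}]\le C$, the $i$th difference is at most
$$C\ell^{1/2}\|\E[\tilde X_i]\|_\infty+C\ell^{7/2}\sum\nolimits_j\E[\pi_j(R_i)]\,\E[|\tilde X_{ij}|^3]$$
in absolute value. Again by (\ref{stable}), $\E[\pi_j(R)]\ge\E[e^{-2|e_i|}]\,\E[\pi_j(R_i)]\ge c\,\E[\pi_j(R_i)]$. The weights $\E[\pi_j(R)]$ sum to one and do not depend on $i$. Summing over $i$ therefore shows that the derivative is $o(1)$ uniformly in $\gamma$. Integrating, and using $\P(B\le b)\to1$ to remove the truncation, we get
\begin{equation}\label{swap}
\E\Big[f\Big(\sum\nolimits_iX_i\Big)\Big]=\E[f(Y^*)]+o(1)=\E[f(Y)]+o(1).
\end{equation}

Step 5. (Conclusion.) The errors in the expressions for $T$ and $T^*$ are at most $a$ with probability $1-o(1)$. Using (\ref{sandwich}) and (\ref{swap}) with $t\pm2a$ in place of $t$, we find
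$$\P(Z\le t-3a)-o(1)\le\P(T\le t)\le\P(Z\le t+3a)+o(1).$$
By (\ref{gauss}) and Markov's inequality, the same bounds hold for $\P^*(T^*\le t)$ with $o_\P(1)$ errors. By Step 1, the two outer probabilities are within $9\epsilon$ of $\P(Z\le t)$. As $\epsilon$ is arbitrary, for every nonrandom sequence $t$,
$$\P(T\le t)=\P(Z\le t)+o(1),\qquad \P^*(T^*\le t)=\P(Z\le t)+o_\P(1).$$
For small fixed $\eta>0$, let $t_\pm$ be the $(1-\alpha\pm\eta)$-quantiles of $Z$. The second relation gives $t_-\le c^*\le t_+$ with probability $1-o(1)$. The first then gives $|\P(T\le c^*)-(1-\alpha)|\le\eta+o(1)$.
\end{proof}

\end{document}
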